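# Compressed sensing of singular measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matei and Meyer recover nonnegative functions with small support from their Fourier coefficients on a set of positive density. We ask how sparse an infinite set of frequencies can be when the unknown is a singular measure on $\mathbb T^d$ of arbitrary sign. For the measures which are essentially carried by $O(N^s)$ cubes at every scale $1/N$, with $0<s<d$, it is enough to have $\omega(R)R^s$ well chosen frequencies of size at most $R$, however slowly $\omega$ tends to infinity, and $O(R^s)$ is never enough. For the measures with a density on countably many $C^{1,\gamma}$ submanifolds of dimension $m$, with $1\le m<d$, a nondecreasing number $w(R)$ of frequencies is enough if and only if $\int^\infty w(R)R^{-m-1}dR=\infty$. For $m$-rectifiable measures, $o(R^m)$ frequencies are enough.

## 1. Introduction

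Our starting point is a theorem of B. Matei and Y. Meyer [13]. For $0<\alpha<1/2$, let $\Lambda_\alpha$ be the set of $(k_1,k_2)\in\mathbb Z^2$ such that $k_1\sqrt2+k_2\sqrt3$ lies within $\alpha$ of an integer. Its density is $2\alpha$. They proved that a nonnegative $F\in L^2(\mathbb T^2)$ supported by a compact set of measure less than $\alpha$ is the only function of least $L^1$ norm with the coefficients $\hat F(k)$, $k\in\Lambda_\alpha$. They also observed that a cartoon image, whose gradient lives on curves, is determined by these coefficients for every $\alpha>0$.

This observation suggests that positive density is far too much when the support has measure zero. Moreover $\Lambda_\alpha$ cannot handle signs. There is a nonzero atomic measure whose coefficients vanish on $\Lambda_\alpha$ [13, Section 6], so norm minimization already fails for some finite signed sums of Dirac masses. We want to find the right number of frequencies for singular measures, with no assumption of positivity.

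Measures are finite complex Borel measures on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\|\mu\|$ is the total variation norm. We write $e(t)=\exp(2\pi it)$ and $\hat\mu(k)=\int e(-k\cdot x)\,d\mu(x)$. Vectors and distances are measured in the maximum norm. For $\Lambda\subset\mathbb Z^d$ and $R\ge1$ we set
$$n_\Lambda(R)=\#\{k\in\Lambda;\ 0<|k|\le R\}.$$

**Definition 1.1.** *The set $\Lambda$ recovers $\mu$ if, for the data $a(k)=\hat\mu(k)$, the measure $\mu$ is the unique solution of*
$$\inf\{\|\nu\|;\ \hat\nu(k)=a(k),\ k\in\Lambda\}.\tag{1.1}$$

All measures $\nu$ compete in (1.1).

**Definition 1.2.** *Let $0<s<d$. We write $\mu\in\mathcal M_s$ if for every $\varepsilon>0$ there is a constant $C$ with the following property: for every integer $N\ge1$, some union $E$ of at most $CN^s$ cubes of side $1/N$ satisfies $|\mu|(\mathbb T^d\setminus E)\le\varepsilon$.*

We say that a compact set has *finite $s$-content* if it can be covered by $O(N^s)$ cubes of side $1/N$. Every measure carried by a countable union of such sets belongs to $\mathcal M_s$. Examples are the measures on the ternary Cantor set, with $s=\log2/\log3$, and the measures on rectifiable curves, with $s=1$.

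**Theorem 1.1.** *Let $0<s<d$.*

(a) *For every positive function $\omega$ tending to infinity, there is a set $\Lambda$ with $n_\Lambda(R)\le\omega(R)R^s$ which recovers every $\mu\in\mathcal M_s$.*

(b) *If $n_\Lambda(R)=O(R^s)$, two distinct probability measures in $\mathcal M_s$ have the same Fourier coefficients on $\Lambda$.*

(c) *If $n_\Lambda(R)=O(R^s(\log\log R)^{-2d})$, some real measure supported by a compact set of finite $s$-content is not recovered by $\Lambda$.*

Thus $R^s$ plays for $\mathcal M_s$ the role that Landau's density [12] plays for supports of positive measure. Assertion (b) rules out every method of reconstruction.

One might expect $R^m$ to be the critical rate for measures on $m$-dimensional surfaces as well. It is not.

**Definition 1.3.** *Let $1\le m<d$ be an integer. We write $\mu\in\mathcal R_m$ if $\mu$ is absolutely continuous with respect to the Hausdorff measure $\mathcal H^m$ and is carried by countably many $m$-dimensional $C^1$ submanifolds. We write $\mu\in\mathcal S_m$ if each of these submanifolds can be taken of class $C^{1,\gamma}$ for some $\gamma>0$.*

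The class $\mathcal R_m$ is the usual class of $m$-rectifiable measures [1]. We have $\mathcal S_m\subset\mathcal R_m\subset\mathcal M_m$.

**Theorem 1.2.** *Let $1\le m<d$ and let $w:[1,\infty)\to[0,\infty)$ be nondecreasing. Consider the condition*
$$\int_1^\infty\frac{w(R)}{R^{m+1}}\,dR=\infty.\tag{1.2}$$

(a) *If (1.2) holds, there is a set $\Lambda$ with $n_\Lambda\le w$ which recovers every $\mu\in\mathcal S_m$.*

(b) *If (1.2) fails and $n_\Lambda\le w$, two distinct probability measures in $\mathcal S_m$ have the same Fourier coefficients on $\Lambda$.*

For $w=n_\Lambda$, (1.2) is the Müntz-type condition $\sum_{k\in\Lambda\setminus\{0\}}|k|^{-m}=\infty$. In particular $R^m/\log R$ frequencies are enough, and $R^m/(\log R)^{1+\varepsilon}$ are not. A part of this gain survives without any modulus of continuity for the tangent planes.

**Theorem 1.3.** *Let $1\le m<d$. There is a set $\Lambda$ with $n_\Lambda(R)=O(R^m(\log R)^{-m/(2m+1)})$ which recovers every $\mu\in\mathcal R_m$.*

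We do not know the best exponent of the logarithm here. By Theorem 1.2 it is at most $1$.

The recovery is stable, with a constant which does not depend on the geometry of the support.

**Theorem 1.4.** *Let $\Lambda$ be the set constructed in Theorem 1.1(a), 1.2(a) or 1.3, and let $\mu$ belong to the corresponding class. If $a(k)=\hat\mu(k)+\hat\rho(k)$, $k\in\Lambda$, where $\rho$ is any measure, then every solution $\nu$ of (1.1) satisfies $\|\nu-\mu\|\le3\|\rho\|$.*

Let us compare these statements with earlier work. Universal sampling by quasicrystals has since been studied at the critical density [8], and universal completeness has been studied for measurable sets [2]. In these results the frequencies have positive density.

In a cyclic group of order $n$, all $S$-sparse vectors are recovered from a random set of frequencies whose size is $S$ times logarithmic factors (see [4], [9]). A factor $\log(n/S)$ is unavoidable there for $\ell^1$ minimization [7]. The set of Theorem 1.1 is explicit and loses no logarithm. The reason is that a fixed measure has an almost constant phase at small scales, and behaves there like a nonnegative one.

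Finitely many coefficients suffice for certain finite-dimensional families. Examples are separated spikes [3], images whose edges are zero sets of trigonometric polynomials [15], and suitable images with horizontal and vertical edges [10]. Our classes are much larger and our sets are necessarily infinite.

On the side of harmonic analysis, Definition 2.1 below is a relative of Meyer's notion of a Riesz set [14]. Lower bounds for the dimension of a measure under constraints on its Fourier transform appear in [16]. We know of no earlier determination of the critical rates in Theorems 1.1 and 1.2.

The paper is organized as follows. Section 2 reduces recovery and stability to a property of mutual singularity. Theorem 1.1(a) is proved in Section 3. Section 4 shows how a thin box of frequencies detects a piece of a graph, and Section 5 deduces Theorems 1.2(a) and 1.3. The negative assertions are proved in Section 6.

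We end this introduction by returning to images. Let $d\ge2$. A *cartoon* is a function $F\in BV(\mathbb T^d)$ whose partial derivatives belong to $\mathcal R_{d-1}$. It is *regular* if they belong to $\mathcal S_{d-1}$. A bounded piecewise constant function on $\mathbb T^2$ with jumps along finitely many rectifiable curves, as in [13], is a cartoon (see [1, Chapters 3 and 4]). Consider the problem
$$\inf\{\|\nabla u\|;\ u\in BV(\mathbb T^d),\ \hat u(k)=\hat F(k),\ k\in\Lambda\}.\tag{1.3}$$
Few sufficient conditions are known for an image to be the unique solution of a problem of this kind; see the discussion in [5].

**Corollary 1.1.** *Let $m=d-1$ and let $w$ be as in Theorem 1.2. Condition (1.2) holds if and only if there is a set $\Lambda$ with $n_\Lambda\le w$ for which every regular cartoon $F$ is the unique solution of (1.3). For the set of Theorem 1.3, every cartoon $F$ is the unique solution of (1.3).*

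For planar cartoons, the $cR^2$ frequencies of $\Lambda_\alpha$ can therefore be replaced by $O(R/(\log R)^{1/3})$ frequencies, and the image is then found by convex minimization.

## 2. Singularity and recovery

**Definition 2.1.** *The set $\Lambda$ excludes a class $\mathcal M$ of measures if every measure $h$ with $\hat h=0$ on $\Lambda$ is singular with respect to every $\mu\in\mathcal M$.*

**Lemma 2.1.** *If $\Lambda$ excludes $\mathcal M$, then $\Lambda$ recovers every $\mu\in\mathcal M$ and the conclusion of Theorem 1.4 holds.*

Indeed, let $\nu$ solve (1.1) with the data $\hat\mu+\hat\rho$. Such a solution exists by weak-star compactness. The coefficients of $h=\nu-\mu-\rho$ vanish on $\Lambda$, so $\|\mu+h\|=\|\mu\|+\|h\|$. Since $\mu+\rho$ is a competitor,
$$\|\mu\|+\|h\|-\|\rho\|\le\|\nu\|\le\|\mu\|+\|\rho\|.$$
Hence $\|h\|\le2\|\rho\|$ and $\|\nu-\mu\|\le3\|\rho\|$. The case $\rho=0$ gives the recovery.

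Each of our three sets will contain $0$ and will exclude the corresponding class. This will prove Theorem 1.4.

It will also prove the positive assertions of Corollary 1.1. If $u$ competes in (1.3), the coefficients of each partial derivative of $u-F$ vanish on $\Lambda$. Then $\nabla(u-F)$ and $\nabla F$ are mutually singular, and
$$\|\nabla u\|=\|\nabla F\|+\|\nabla(u-F)\|.$$
A minimizer thus differs from $F$ by a constant, which is zero because $0\in\Lambda$.

## 3. A proof of Theorem 1.1(a)

We use the spectra of products $P(x)V(Mx)$, where $P$ and $V$ are trigonometric polynomials and $M$ is large. Such products are familiar from the construction of sparse Menshov spectra by G. Kozma and A. Olevskii [11]. Here $P$ makes the measure almost nonnegative, and $V$ detects that it is concentrated.

For each integer $L\ge1$ we choose an integer $M=M_L\ge2L$ and set
$$D=\big\lceil(LM^s)^{1/(d-s)}\big\rceil,\qquad
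\Lambda^{(L)}=\{Mp+q;\ p,q\in\mathbb Z^d,\ 0<|p|\le D,\ |q|\le L\}.$$
We define $\Lambda=\{0\}\cup\bigcup_L\Lambda^{(L)}$. We have
$$LM^s\le D^{d-s}\le2^{d-s}LM^s.\tag{3.1}$$

Let us count the frequencies. All points of $\Lambda^{(L)}$ have norm at least $M/2$. If $R\ge M/2$, those of norm at most $R$ satisfy $|p|\le u$, where $u=\min(D,2R/M)\ge1$. By (3.1),
$$u^d\le D^{d-s}(2R/M)^s\le2^dLR^s.$$
Their number is therefore at most $(3L)^d(3u)^d\le18^dL^{d+1}R^s$. We take $M_L$ so large that $\omega(R)\ge2^L18^dL^{d+1}$ for $R\ge M_L/2$. Summing over $L$ gives $n_\Lambda(R)\le\omega(R)R^s$.

**Proposition 3.1.** *This set $\Lambda$ excludes $\mathcal M_s$.*

We argue by contradiction. Let $\hat h=0$ on $\Lambda$, let $\mu\in\mathcal M_s$, and suppose that the absolutely continuous part $h_a$ of $h$ with respect to $|\mu|$ is not zero. The probability measure $\sigma=|h_a|/\|h_a\|$ is absolutely continuous with respect to $|\mu|$, and so belongs to $\mathcal M_s$. It is also absolutely continuous with respect to $|h|$. Trigonometric polynomials are dense in $L^1(|h|)$, so one of them, $P$, satisfies
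$$\|Ph-\sigma\|\le1/8.$$

Let $L$ exceed the degree of $P$. The coefficients of $Ph$ vanish at the points $Mp$, $0<|p|\le D$. For every trigonometric polynomial $V$ of degree at most $D$ we thus have
$$\int V(Mx)P(x)\,dh(x)=\hat V(0)\int P\,dh.\tag{3.2}$$

We apply Definition 1.2 to $\sigma$ with $N=MD$. There is a union $E$ of at most $CN^s$ cubes of side $1/N$ with $\sigma(E)\ge7/8$, and $C$ does not depend on $L$. The image $ME$ of $E$ under $x\mapsto Mx$ is covered by $CN^s$ cubes of side $1/D$.

Fix $b=b(d)$ such that, for every $D$, the Fejér kernel of degree $D$ on $\mathbb T^d$ has mass at least $7/8$ in $\{|x|\le b/D\}$. Let $U$ be the $b/D$-neighborhood of $ME$, and let $V$ be the convolution of $\mathbf 1_U$ with this kernel. Then $0\le V\le1$ everywhere and $V\ge7/8$ on $ME$. By (3.1),
$$\hat V(0)=|U|\le C(MD)^s\Big(\frac{1+2b}{D}\Big)^d\le\frac{C'}{L}.$$
The left-hand side of (3.2) has modulus at least $(7/8)^2-1/8>1/2$. The right-hand side has modulus at most $9C'/(8L)$. This is impossible for large $L$. Proposition 3.1 and Theorem 1.1(a) are proved.

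## 4. Measures carried by a graph

We now fix $1\le m<d$ and write $x=(t,y)\in\mathbb T^m\times\mathbb T^{d-m}$. Let $e_1$ be the first basis vector of $\mathbb Z^{d-m}$. Given $a\in\mathbb Z^m$ and positive integers $N,M,L$, we define the box
$$B(a,N,M,L)=\{(a+p,\ Ne_1+q)\in\mathbb Z^d;\ |p|\le M,\ |q|\le L\}.$$
It has at most $3^dM^mL^{d-m}$ points. We call $v=-a/N$ its *slope* and $\eta=M/N$ its *aperture*.

We fix an even Schwartz function $\kappa\ge0$ on $\mathbb R^m$, of integral $1$, whose Fourier transform is supported by $[-1,1]^m$. Its periodization
$$\kappa_M(t)=\sum_{l\in\mathbb Z^m}M^m\kappa(M(t+l))$$
is a trigonometric polynomial of degree at most $M$. We use Lebesgue's differentiation theorem in the following form. For any measure $\lambda$ on $\mathbb T^m$, $\kappa_M*\lambda$ tends almost everywhere to the density of the absolutely continuous part of $\lambda$. For $f\in L^1$, we have $\int\kappa_M(t-t_0)|f(t)-f(t_0)|\,dt\to0$ at every Lebesgue point $t_0$.

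Throughout this section $g=(g_1,\dots,g_{d-m}):\mathbb R^m\to\mathbb R^{d-m}$ is a $\mathbb Z^m$-periodic function of class $C^1$, and $\Gamma\subset\mathbb T^d$ is its graph.

**Proposition 4.1.** *Let $\hat h$ vanish on the boxes $B(a_j,N_j,M_j,L_j)$, where $M_j\to\infty$ and $L_j\to\infty$. Let $f$ be the density of the absolutely continuous part of the projection of $h|_\Gamma$ on $\mathbb T^m$. Then, for almost every $t$ such that $f(t)\ne0$,*
$$A_j(t):=\int_{\mathbb R^m}\kappa(u)\,e\Big(-\frac{a_j\cdot u}{M_j}-N_jg_1\Big(t+\frac u{M_j}\Big)\Big)du\longrightarrow0.\tag{4.1}$$

Nothing is assumed about $h$ outside $\Gamma$, and $L_j$ may grow arbitrarily slowly.

To prove the proposition we split $h=h_1+h_2+h_3$. Here $h_1$ is the image of $f\,dt$ under $t\mapsto(t,g(t))$, the measure $h_2$ is carried by $\Gamma$ and has a singular projection, and $|h_3|(\Gamma)=0$. Let
$$\psi_L(y)=\prod_i\cos^{2L}(\pi y_i).$$
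This trigonometric polynomial has degree $L$. It equals $1$ at the origin, and elsewhere it decreases to $0$ as $L\to\infty$.

Let $\lambda_L$ be the projection on $\mathbb T^m$ of $\psi_L(y-g(t))(|h_2|+|h_3|)$, and let $\rho_L$ be the density of its absolutely continuous part. The functions $\rho_L$ decrease, and
$$\int\rho_L\,dt\le\int\psi_L(y-g(t))\,d|h_3|\longrightarrow0.$$
Let $\lambda$ be the projection of $|h|$. Almost every $t_0$ then has the following properties:

- $t_0$ is a Lebesgue point of $f$;
- $\kappa_M*\lambda(t_0)$ is bounded in $M$;
- for every $L$, $\kappa_M*\lambda_L(t_0)\to\rho_L(t_0)$ as $M\to\infty$;
- $\rho_L(t_0)\to0$ as $L\to\infty$.

We fix such a point and an integer $L$. As soon as $L_j\ge L$, the hypothesis on $\hat h$ gives
$$\int\kappa_{M_j}(t-t_0)\,\psi_L(y-g(t_0))\,e(-a_j\cdot(t-t_0)-N_jy_1)\,dh(t,y)=0.\tag{4.2}$$
We replace $g(t_0)$ by $g(t)$ in (4.2). The error is at most
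$$C_{L,g}\int\kappa_{M_j}(t-t_0)\operatorname{dist}(t,t_0)\,d\lambda(t).$$
It tends to $0$, because $\kappa_M*\lambda(t_0)$ is bounded and $\kappa_M\to0$ uniformly outside each neighborhood of the origin.

After this replacement, $h_1$ contributes
$$\int\kappa_{M_j}(t-t_0)\,e(-a_j\cdot(t-t_0)-N_jg_1(t))\,f(t)\,dt=f(t_0)A_j(t_0)+o(1).$$
The contribution of $h_2+h_3$ has modulus at most $\kappa_{M_j}*\lambda_L(t_0)$. Therefore $\limsup_j|f(t_0)A_j(t_0)|\le\rho_L(t_0)$. Letting $L\to\infty$ ends the proof.

We next show that $A_j(t)$ is large when the graph is flat near $t$ and has the slope of the box. For $r>0$ we set
$$G_r(t)=\int\kappa(u)g_1(t+ru)\,du,\qquad\tau(t,r)=\nabla G_r(t),$$
$$\beta(t,r)=\frac1r\Big(\int\kappa(u)\,\big|g_1(t+ru)-G_r(t)-ru\cdot\tau(t,r)\big|^2du\Big)^{1/2}.$$
We have $\tau(t,r)\to\nabla g_1(t)$ as $r\to0$. If $g\in C^{1,\gamma}$ with $0<\gamma\le1$, Taylor's formula and the evenness of $\kappa$ give
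$$\beta(t,r)+|\tau(t,r)-\nabla g_1(t)|=O(r^\gamma).\tag{4.3}$$

**Lemma 4.1.** *Let $v_j$ and $\eta_j$ be the slope and the aperture of the $j$-th box. There is a constant $c_0\in(0,1)$, depending only on $\kappa$, such that $|A_j(t)|\ge1/2$ whenever*
$$\beta(t,1/M_j)+|\tau(t,1/M_j)-v_j|\le c_0\eta_j.\tag{4.4}$$

Indeed, put $r=1/M_j$. Up to a term independent of $u$, the argument of $e$ in (4.1) is
$$-\frac1{\eta_j}\Big(\frac{g_1(t+ru)-G_r(t)}r-v_j\cdot u\Big).$$
The bound $|e(z)-1|\le2\pi|z|$ and the Cauchy–Schwarz inequality give
$$1-|A_j(t)|\le C\eta_j^{-1}\big(\beta(t,r)+|\tau(t,r)-v_j|\big),$$
and the lemma follows.

When $g$ is only $C^1$, we replace (4.3) by an elementary case of Dorronsoro's square function estimate [6].

**Lemma 4.2.** *Let $\varepsilon_j(t)=\beta(t,2^{-j})+|\tau(t,2^{-j})-\tau(t,2^{-j-1})|$. Then $\sum_{j\ge0}\varepsilon_j(t)^2<\infty$ for almost every $t$.*

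We recall the argument. By Plancherel's identity,
$$\int_{\mathbb T^m}\beta(t,r)^2dt=r^{-2}\sum_{l\ne0}|\hat g_1(l)|^2I(rl),$$
where
$$I(\xi)=\int\kappa(u)\,\big|e(\xi\cdot u)-\hat\kappa(\xi)(1+2\pi i\,\xi\cdot u)\big|^2du\le C\min(|\xi|^4,1).$$
Summing over $r=2^{-j}$ gives at most $C\sum|l|^2|\hat g_1(l)|^2$, which is finite. The same bound holds for the increments of $\tau$, since $\sum_j|\hat\kappa(2^{-j}l)-\hat\kappa(2^{-j-1}l)|^2\le C$. Thus $\sum\varepsilon_j^2$ is integrable.

## 5. Completion of the proofs of Theorems 1.2(a) and 1.3

In both proofs we choose boxes $B_j=B(a_j,N_j,M_j,L_j)$ with $M_j,L_j\to\infty$. The set $\Lambda$ consists of $0$ and of the images of these boxes under the $d!$ permutations of the coordinates.

**Lemma 5.1.** *Assume that, for every periodic $g$ of class $C^1$ and almost every $t$ with $|\nabla g_1(t)|\le2$, inequality (4.4) holds for infinitely many $j$. Then $\Lambda$ excludes $\mathcal R_m$. If this is assumed only for $g\in\bigcup_{\gamma>0}C^{1,\gamma}$, then $\Lambda$ excludes $\mathcal S_m$.*

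To see this, take a point of a submanifold and a local parametrization. Choose $m$ coordinates whose Jacobian minor has the largest modulus at that point. The submanifold is locally a graph over these coordinates. By Cramer's rule, the partial derivatives of the graphing function are bounded by $1$ at the point.

Using cutoff functions, we can thus cover the submanifold by countably many pieces of the form $\{(t,g(t));\ t\in U\}$, up to a permutation of the coordinates. Here $g$ is periodic and as smooth as the submanifold, and $|\nabla g_1|\le2$ on $U$.

If $\hat h=0$ on $\Lambda$, Proposition 4.1 and Lemma 4.1 give $f=0$ almost everywhere on $U$. The restriction of $h$ to each piece is therefore carried by an $\mathcal H^m$-null set. This proves the lemma.

We now prove Theorem 1.2(a). For $j\ge2$ let $\Delta_j=w(2^{j-1})-w(2^{j-2})$. We have
$$\sum_{J\ge2}2^{-Jm}\big(w(2^{J-1})-w(1)\big)\le2\sum_{j\ge2}2^{-jm}\Delta_j,$$
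and the left-hand side is infinite by (1.2). Hence the numbers $\delta_j=\min(1,2^{-jm}\Delta_j)$ have an infinite sum. We choose integers $1\le L_j\le j$ which tend to infinity so slowly that $\sum\delta_jL_j^{m-d}=\infty$, and we set
$$\zeta_j=\Big(\frac{\delta_jL_j^{m-d}}{3^d\,d!}\Big)^{1/m},\qquad N_j=2^j,\qquad M_j=\lfloor2^j\zeta_j\rfloor.$$
We keep only the indices $j\ge4$ for which $\zeta_j\ge j^{-2}$. Along these indices $M_j\to\infty$, and the apertures satisfy
$$\eta_j\ge\zeta_j/2\ge j^{-2}/2,\qquad\sum\eta_j^m=\infty.\tag{5.1}$$
Whatever $a_j$ may be, $B_j$ has at most $\Delta_j/d!$ points, all of norm at least $2^{j-1}$. It follows that $n_\Lambda\le w$.

It remains to choose the slopes. Finitely many cubes of side at most $1$ and of total volume at least $8^m$ can be translated so as to cover $[-2,2]^m$. One rounds each side down to a power of $2$, and places the cubes in free dyadic positions in decreasing order of size.

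By (5.1), the cubes of side $c_0\eta_j/2$ can be split into infinitely many such finite families. We cover $[-2,2]^m$ with each family. Let $v_j$ be a point of $2^{-j}\mathbb Z^m$ nearest to the center of the $j$-th cube, and let $a_j=-2^jv_j$. Since $2^{-j}=o(\eta_j)$, every $v\in[-2,2]^m$ satisfies $|v-v_j|\le c_0\eta_j/2$ for infinitely many $j$.

We apply this to $v=\nabla g_1(t)$. By (5.1), $M_j^{-\gamma}=o(\eta_j)$ for every $\gamma>0$. Then (4.3) gives (4.4) infinitely often, and Lemmas 5.1 and 2.1 conclude the proof.

We turn to Theorem 1.3. The slope $\tau(t,r)$ may now converge so slowly that it avoids the slopes of the boxes. We therefore let the $v_j$ sweep repeatedly through a grid. To avoid every sweep, the graph would have to bend more than Lemma 4.2 allows.

Let $\theta=m/(2m+1)$, and fix a power of two $H=2^{j_0}\ge3/c_0$. For $i\ge3$ let
$$Q_i=\big\lceil(i\log i)^{1/(m+1)}\big\rceil,\qquad\text{so that}\qquad\sum_iQ_i^{-m-1}=\infty.\tag{5.2}$$
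We split the integers $j\ge j_0$ into consecutive intervals $J_3,J_4,\dots$, where $J_i$ has $(6Q_i+1)^m$ elements. As $j$ runs through $J_i$, the slope $v_j$ runs through $[-3,3]^m\cap Q_i^{-1}\mathbb Z^m$ in lexicographic order. For $j\in J_i$ we set
$$M_j=2^j,\qquad N_j=2^jQ_i/H,\qquad a_j=-N_jv_j,\qquad L_j=\big\lfloor(\log i)^{\theta/(d-m)}\big\rfloor.$$
Then $a_j\in\mathbb Z^m$ and $\eta_j=H/Q_i$.

We first count the frequencies. For $j\in J_i$ we have $j\le CiQ_i^m\le CQ_i^{2m+1}/\log i$, and so $Q_i^{-m}\le C(j\log i)^{-\theta}$. Thus
$$\#B_j\le3^d(HN_j/Q_i)^mL_j^{d-m}\le CN_j^mj^{-\theta}.$$
Moreover $N_{j+1}\ge2N_j$ and $\log N_j\le Cj$. For large $j$, the points of $B_j$ have norm at least $N_j/2$. Summing over $N_j\le2R$ gives $n_\Lambda(R)=O(R^m(\log R)^{-\theta})$.

We now check the hypothesis of Lemma 5.1. Fix $t$ such that $|\nabla g_1(t)|\le2$ and $\sum\varepsilon_j(t)^2<\infty$, and write $\tau_j=\tau(t,2^{-j})$. By (5.2), infinitely many $i$ satisfy
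$$\sum_{j\in J_i}\varepsilon_j(t)^2\le7^{1-m}Q_i^{-m-1}.$$
Take such an $i$, so large that $|\tau_j|<3$ on $J_i$, and write $Q=Q_i$.

The interval $J_i$ consists of consecutive layers indexed by $l=-3Q,\dots,3Q$. On the layer $l$, the first coordinate of $v_j$ equals $l/Q$. A layer has at most $(7Q)^{m-1}$ elements, so the Cauchy–Schwarz inequality gives
$$\sum_{j\in\text{layer}}\varepsilon_j(t)\le1/Q.\tag{5.3}$$

Let $\tau^{(l)}$ be the value of $\tau_j$ at the first index of the layer $l$, and let $z_l$ be its first coordinate minus $l/Q$. We have $z_{-3Q}>0>z_{3Q}$, and (5.3) gives $|z_{l+1}-z_l|\le2/Q$. Hence $|z_l|\le1/Q$ for some $l$.

In this layer the other coordinates of $v_j$ take all the values of the grid. One of its indices therefore satisfies $|v_j-\tau^{(l)}|\le1/Q$. For this index, (5.3) also gives $|\tau_j-\tau^{(l)}|\le1/Q$ and $\beta(t,2^{-j})\le1/Q$. The left-hand side of (4.4) is at most $3/Q\le c_0\eta_j$. This happens for infinitely many $i$, which proves Theorem 1.3.

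## 6. Counterexamples

Assertions (b) and (c) of Theorem 1.1 follow from a construction which applies to any set of frequencies.

**Proposition 6.1.** *For every $\Lambda\subset\mathbb Z^d$ there are a probability measure $\mu$ and finite sets $X_j\subset\mathbb T^d$, $j\ge0$, such that $\hat\mu=0$ on $\Lambda\setminus\{0\}$, $\#X_j\le2n_\Lambda(2^j)+j+1$, and*
$$\mu\{x;\ \operatorname{dist}(x,X_j)>u2^{-j}\}\le C_d\exp(-\sqrt u/2),\qquad u>0.\tag{6.1}$$

The proof alternates two operations. The first is the one behind Tchakaloff's cubature theorem. Given a probability measure on $\mathbb T^d$ and $n$ real continuous functions, Carathéodory's theorem provides a probability measure with at most $n+1$ atoms which gives these functions the same integrals.

The second is convolution with a kernel of Ingham's type. Consider
$$\prod_{n\ge1}\Big(\frac{\sin(t/n^2)}{t/n^2}\Big)^2,\qquad t\in\mathbb R.$$
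This function has exponential type at most $\pi^2/3<2\pi$. Its factors with $n^2\le|t|/2$ are at most $1/4$, so it is $O(\exp(-0.9\sqrt{|t|}))$. A normalized tensor product gives a probability density $\chi$ on $\mathbb R^d$ with $\hat\chi(\xi)=0$ for $|\xi|\ge1$. With $W(u)=\exp(\sqrt u/2)$, we have
$$C_1:=\int W(|z|)\chi(z)\,dz<\infty.$$

We construct probability measures $\nu_j$ whose supports $X_j$ have the announced cardinalities. They will satisfy $\hat\nu_j(k)=0$ for $k\in\Lambda$, $0<|k|\le2^j$, and
$$\int W\big(2^i\operatorname{dist}(x,X_i)\big)\,d\nu_j(x)\le C_1^{\,b_{j-i}},\qquad0\le i\le j,\tag{6.2}$$
where $b_l=\sum_{0\le n<l}2^{-n/2}<4$. The case $i=j$ of (6.2) is automatic. We obtain $\nu_0$ by applying the first operation to Lebesgue measure and to the real and imaginary parts of $e(k\cdot x)$, $k\in\Lambda$, $|k|=1$.

Given $\nu_j$, let $\nu_j'$ be the image of $d\nu_j(x)\,\chi(z)\,dz$ under $(x,z)\mapsto x+2^{-j}z$. Its coefficients are $\hat\nu_j(k)\hat\chi(2^{-j}k)$, and they vanish on the whole of $\Lambda\setminus\{0\}$. We have $W(u+u')\le W(u)W(u')$, and Jensen's inequality gives
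$$\int W(2^{i-j}|z|)\chi(z)\,dz\le C_1^{\,2^{(i-j)/2}},\qquad i\le j.$$
Hence $\nu_j'$ satisfies the $j+1$ inequalities (6.2) with the exponents $b_{j+1-i}$.

We apply the first operation to $\nu_j'$. We preserve these $j+1$ integrals, together with the real and imaginary parts of the coefficients at $k\in\Lambda$, $0<|k|\le2^{j+1}$. The result $\nu_{j+1}$ has at most $2n_\Lambda(2^{j+1})+j+2$ atoms. This completes the induction.

Let $\mu$ be a weak-star limit point of the $\nu_j$. Its coefficients vanish on $\Lambda\setminus\{0\}$, and $\int W(2^i\operatorname{dist}(x,X_i))\,d\mu\le C_1^4$ for every $i$. Markov's inequality gives (6.1), and the proposition is proved.

We now prove Theorem 1.1(b). If $n_\Lambda(R)=O(R^s)$, then $\#X_j=O(2^{js})$. For $2^{j-1}<N\le2^j$, the points within $u2^{-j}$ of $X_j$ can be covered by $\lceil2u\rceil^d\#X_j\le C_uN^s$ cubes of side $1/N$. Thus (6.1) shows that $\mu\in\mathcal M_s$. Since $s<d$, $\mu$ is not Lebesgue measure, so some translate $\mu'$ of $\mu$ differs from $\mu$. These two probability measures belong to $\mathcal M_s$ and have the same coefficients on $\Lambda$.

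Under the hypothesis of (c) we have $\#X_j\le C2^{js}(\log(j+2))^{-2d}$. The compact sets
$$K_u=\{x;\ \operatorname{dist}(x,X_j)\le u2^{-j}\log^2(j+2)\ \text{for all }j\ge0\}$$
then have finite $s$-content. By (6.1),
$$\mu(\mathbb T^d\setminus K_u)\le C_d\sum_{j\ge0}(j+2)^{-\sqrt u/2}\longrightarrow0\qquad(u\to\infty).$$
Let $h=\mu-\mu'$, and let $K$ be the union of $K_u$ and its corresponding translate. For large $u$ we have $|h|(\mathbb T^d\setminus K)<|h|(K)$. The measures $h|_K$ and $-h|_{\mathbb T^d\setminus K}$ have the same coefficients on $\Lambda$, and the second has the smaller norm. So $h|_K$ is not recovered. This ends the proof of Theorem 1.1.

We turn to Theorem 1.2(b). Its hypothesis implies
$$\sum_{k\in\Lambda}(1+|k|)^{-m}<\infty.\tag{6.3}$$
We may enlarge $\Lambda$ so that $0\in\Lambda=-\Lambda$. We write $\Phi\mu=(\hat\mu(k))_{k\in\Lambda}$, and $\|\cdot\|_2$ denotes the norm of $\ell^2(\Lambda)$.

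**Lemma 6.1.** *Assume (6.3). For every trigonometric polynomial $P$ and every $\varepsilon>0$, there is a probability measure $\lambda\in\mathcal S_m$ such that*
$$\|P\lambda\|\le2\|P\|_{L^1},\qquad\|\Phi(P\lambda)-\Phi(P\,dx)\|_2\le\varepsilon.$$

Fix a probability density $\varphi\in C_0^\infty(\mathbb R^m)$. For a $(d-m)\times m$ matrix $T$, let $\sigma$ be the image of $\varphi\,dt$ under $t\mapsto(t,Tt)$ modulo $\mathbb Z^d$. Then $\sigma\in\mathcal S_m$, and
$$\hat\sigma(k)=\hat\varphi(k'+T^{\mathsf t}k''),\qquad k=(k',k'')\in\mathbb Z^m\times\mathbb Z^{d-m}.$$

Choose the entries of $T$ independently and uniformly in $[0,1]$. We claim that $\mathbb E|\hat\sigma(k)|^2\le C(1+|k|)^{-m}$. The case $k=0$ is trivial. If $|k'|>2d|k''|$, the claim follows from the rapid decay of $\hat\varphi$. Otherwise some coordinate $k_i''$ has modulus at least $|k|/(2d)$, and integration over the $i$-th row of $T$ gives the bound $|k_i''|^{-m}\int|\hat\varphi|^2$. By (6.3) we can therefore fix $T$ such that
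$$\sum_{k\in\Lambda}|\hat\sigma(k-l)|^2<\infty\qquad\text{for every }l\in\mathbb Z^d.$$

Let $\sigma_x$ be the translate of $\sigma$ by $x$. The vectors $\Phi(P\sigma_x)$ are bounded in $\ell^2(\Lambda)$, and their mean over $x\in\mathbb T^d$ is $\Phi(P\,dx)$. We now use Maurey's empirical method. Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb T^d$, and let $\lambda=n^{-1}\sum\sigma_{x_i}$. Then
$$\mathbb E\|P\lambda\|=\|P\|_{L^1},\qquad\mathbb E\|\Phi(P\lambda)-\Phi(P\,dx)\|_2^2\le C_P/n.$$
For large $n$, Markov's inequality shows that both conclusions hold together with positive probability. This proves the lemma.

Let $a\in\ell^2(\Lambda)$. We apply Lemma 6.1 to a long partial sum $P$ of $\sum a(k)e(k\cdot x)$. This gives $\mu\in\mathcal S_m$ with $\|\mu\|\le2\|a\|_2$ and $\|\Phi\mu-a\|_2\le\|a\|_2/2$. We repeat the argument with the error and add up the resulting measures. Since $\mathcal S_m$ is a closed subspace, we conclude that
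$$\text{every }a\in\ell^2(\Lambda)\text{ equals }\Phi\mu\text{ for some }\mu\in\mathcal S_m\text{ with }\|\mu\|\le4\|a\|_2.\tag{6.4}$$

By (6.3) there is a frequency $k_0\notin\Lambda$. Lemma 6.1 with $P(x)=e(k_0\cdot x)$ gives $\mu_0\in\mathcal S_m$ with $\|\mu_0\|=1$ and $\|\Phi\mu_0\|_2\le1/8$. By (6.4) there is $\mu_1\in\mathcal S_m$ with $\Phi\mu_1=\Phi\mu_0$ and $\|\mu_1\|\le1/2$. Thus $h=\mu_0-\mu_1$ is not zero, and $\Phi h=0$.

Since $\Lambda=-\Lambda$, we may replace $h$ by its real or its imaginary part, one of which is not zero. Since $0\in\Lambda$, the positive and negative parts of $h$ have the same mass. After normalization they are the two probability measures required in Theorem 1.2(b).

It remains to prove that (1.2) is necessary in Corollary 1.1. Assume (6.3) with $m=d-1$, and assume again that $0\in\Lambda=-\Lambda$. Let $\Omega$ be a Euclidean ball of radius $1/4$. The classical bound $|\hat{\mathbf 1}_\Omega(k)|\le C|k|^{-(d+1)/2}$ gives $\sum_{k\in\Lambda}|k|^2|\hat{\mathbf 1}_\Omega(k)|^2<\infty$.

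Take distinct points $x_1,\dots,x_n$ and consider the regular cartoon $F=\sum_{i\le n}\pm\mathbf 1_{\Omega+x_i}$. Averaging over the signs shows that they can be chosen with $\sum_{k\in\Lambda}|k|^2|\hat F(k)|^2\le Cn$. The competitor
$$u(x)=\sum_{k\in\Lambda}\hat F(k)e(k\cdot x)$$
then satisfies $\|\nabla u\|\le C\sqrt n$, while $\|\nabla F\|$ is $n$ times the perimeter of $\Omega$. For large $n$, $F$ does not solve (1.3).

Three problems are left open. The first is to find the exact condition on $w$ for the class $\mathcal R_m$. The second is to decide whether the iterated logarithm can be removed from Theorem 1.1(c). The third is to estimate the error when only the frequencies of $\Lambda$ below a given size are used.
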